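\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Res}{\operatorname{Res}}
\newcommand{\softmax}{\operatorname{softmax}}
\newcommand{\one}{\bm{1}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bPi}{\bm{\Pi}}

\title{On the Role of Centering in the Rank Collapse Bound\\ for Modern Hopfield Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Modern Hopfield attention (MHA) carries a moving average of attention scores through the layers of a Transformer. Masumura and Taki stated a bound on the distance between the output of an attention-only MHA network and a matrix of identical tokens. We give a short, self-contained proof of this bound, with a necessary correction to its numerical constant. The proof centers the attention matrix and bounds its row and column sums by the norm of the hidden state. It needs no expansion of the scores, no cubic recursion and no smallness assumption. The inequality holds for every network when the printed constant $8$ is replaced by $2\kappa/\alpha'$, where $\alpha'$ is the averaging coefficient and $\kappa$ measures imbalance between heads ($\kappa=1$ for one head). In particular, it holds exactly as printed when $\alpha'\ge\kappa/4$. Two-token counterexamples show that no absolute constant works for all networks.
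\end{abstract}

\section{Introduction}

Deep stacks of self-attention layers tend to make all tokens equal. Dong, Cordonnier and Loukas \cite{dong} quantified this rank collapse by a bound that is doubly exponential in the depth. Starting from the modern Hopfield network \cite{ramsauer,krotov}, Masumura and Taki \cite{mt} introduced MHA, in which each layer inherits a fraction $\alpha'$ of the preceding layer's scores. Their main theorem \cite[Theorem 5.2]{mt} bounds the residual of an attention-only MHA network by a maximum of several terms, one of which is only singly exponential in the depth.

Their argument expands the scores around the mean token and imports an entrywise softmax comparison from \cite{dong}, which requires small scores. It converts that comparison into a recursion with a cubic and a linear term, and unfolds the recursion along a binary tree. How much of this does the theorem need?

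We show that all of these steps can be avoided. The residual of one head is the product of the centered attention matrix, the previous residual and a weight matrix. One elementary estimate of the first factor then gives a geometric bound.

The theorem as printed is false for some networks, so no proof can establish it verbatim in all cases. Our contributions are the following.
\begin{itemize}
\item We prove the inequality for all inputs, weights, depths and numbers of heads, in the original norm and with the original $C_1,C_2$. Only the numerical constant changes, from $8$ to $2\kappa/\alpha'$. A single term of the maximum already suffices (Theorem \ref{thm:main}).
\item The appendix of \cite{mt} states a second version, with a different $C_2$. The same estimate proves a corrected form of it, and monotonicity replaces the tree (Theorem \ref{thm:second}).
\item We give explicit networks showing that each correction is needed (Appendix \ref{app:examples}).
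\end{itemize}

\section{Related Works}

The residual, the composite norm and the splitting of scores used for Theorem \ref{thm:second} come from \cite{dong}. So does the threshold $1.256$, which enters \cite{mt} through a lemma of that paper. The MHA model and the cubic-plus-linear recursion are due to \cite{mt}, which is the closest earlier work. We know of no other proof of the MHA bound.

Centering is a familiar tool in this subject. Wang et al.\ \cite{wang} use it to obtain linear bounds for ordinary attention in the Frobenius norm. Lapenna, Fioresi and Gharesifard \cite{lapenna} derive a cubic spectral-norm bound for Sinkhorn attention by linearizing at small scores. Both \cite{dong} and \cite{lapenna} note that the composite norm lacks the triangle inequality, which is the reason for our factor $\kappa$.

Our row-sum estimate combines two known ideas. One is Dobrushin's pairwise comparison of the rows of a stochastic matrix \cite{dobrushin}, applied to attention in \cite[Theorem 2.3]{biccari}. The other is the Lipschitz continuity of softmax from $\ell_\infty$ to $\ell_1$; see, for example, \cite{edelman}. The ingredient we add is a column-sum estimate that is independent of the number of tokens. We prove both estimates in full.

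\section{Method: Centering the Attention Weights}

\subsection{Attention-Only Network with MHA}

We use the skip-free network of \cite{mt}, that is, their case $\alpha=0$. It has $L$ layers, $H$ heads, key dimension $d_k$ and $0<\alpha'\le1$. Starting from $\bX_0=\bX\in\mathbb{R}^{T\times d}$, it computes
\begin{align}
\bH_{\ell,h}&=\alpha'\bH_{\ell-1,h}+(1-\alpha')\bm{Q}_{\ell,h}\bm{K}_{\ell,h}^\top,
\qquad
\bP_{\ell,h}=\softmax\big(\bH_{\ell,h}/\sqrt{d_k}\big),\\
\bX_\ell&=\sum_{h=1}^H\bP_{\ell,h}\bX_{\ell-1}\bW_{\ell,h}+\one\bm{b}_\ell^\top,
\qquad
\textrm{AttnNet}(\bX)=\bX_L .
\end{align}
Softmax acts on rows, and $\bW_{\ell,h}$ is the product of the value and output matrices. Each head has queries $\bm{Q}=\bX_{\ell-1}\bW_Q+\one\bm{b}_Q^\top$ and keys $\bm{K}=\bX_{\ell-1}\bW_K+\one\bm{b}_K^\top$, and we write $\bW^{QK}_{\ell,h}=\bW_Q\bW_K^\top$. The initial states $\bH_{0,h}$ may be arbitrary.

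\subsection{Factorization of the Residual}

Let $\bPi=\bm{I}-\one\one^\top/T$. As in \cite[Appendix D]{mt}, the residual is the deviation from the mean token, $\Res(\bX)=\bPi\bX$. We measure it by
\begin{align}
\rho_\ell=\|\Res(\bX_\ell)\|_{1,\infty},
\qquad
\|\bm{A}\|_{1,\infty}=\sqrt{\|\bm{A}\|_1\|\bm{A}\|_\infty},
\end{align}
where $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the largest absolute column sum and row sum. A row-stochastic matrix $\bP$ satisfies $\bPi\bP\one=\bPi\one=\bm{0}$, so $\bPi\bP=\bPi\bP\bPi$. Hence
\begin{align}
\label{eq:factor}
\Res(\bX_\ell)=\sum_{h=1}^H(\bPi\bP_{\ell,h})\,\Res(\bX_{\ell-1})\,\bW_{\ell,h}.
\end{align}

\section{How the Hidden State Bounds the Residual}

\subsection{The Rank Collapse Bound}

The constants of \cite{mt} are
\begin{align}
C_1=\max_{\ell,h}\|\bW_{\ell,h}\|_{1,\infty}\|\bW^{QK}_{\ell,h}\|_1,
\qquad
C_2=\max_{\ell,h}\|\bW_{\ell,h}\|_{1,\infty}\|\bH_{\ell,h}\|_1 .
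\end{align}
Theorem 5.2 of that paper asserts, with $r=8H/\sqrt{d_k}$, that
\begin{align}
\label{eq:mt}
\rho_L\le\max_{0\le m\le L}
\big(r(1-\alpha')C_1\big)^{\frac{3^m-1}{2}}
\big(r\alpha'C_2\big)^{3^m(L-m)}\rho_0^{3^m}.
\end{align}
Its appendix version \cite[Theorem D.3]{mt} is displayed with $r=4H/\sqrt{d_k}$, although the proof there uses $8H/\sqrt{d_k}$. In that version $C_2$ is formed from the inherited state, denoted $\bm{A}^{(\ell-1)}$ in \cite{mt}. We call this constant
\begin{align}
C_2'=\max_{\ell,h}\|\bW_{\ell,h}\|_{1,\infty}\|\bH_{\ell-1,h}\|_1 .
\end{align}

To sum over heads we need one more quantity. Let $\kappa\ge1$ be the least number such that
\begin{align}
\label{eq:kappa}
\|\bW_{\ell,h}\|_1\|\bW_{\ell,g}\|_\infty\le\kappa^2\,\|\bW_{\ell,h}\|_{1,\infty}\|\bW_{\ell,g}\|_{1,\infty}
\quad\text{for all }\ell,h,g.
\end{align}
Thus $\kappa^4$ is the largest factor by which the ratio $\|\bW_{\ell,h}\|_1/\|\bW_{\ell,h}\|_\infty$ varies among the nonzero heads of a layer. A single head gives $\kappa=1$, and $\kappa\le2$ allows variation by a factor of $16$. We put
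\begin{align}
r_0=\frac{2\kappa H}{\sqrt{d_k}}.
\end{align}

\subsection{Theoretical Results}

\begin{theorem}
\label{thm:main}
For every attention-only MHA network and every input,
\begin{align}
\label{eq:main}
\rho_L\le(r_0C_2)^L\rho_0 .
\end{align}
Consequently \eqref{eq:mt} holds for every $r\ge r_0/\alpha'$. In particular, it holds with the printed value $r=8H/\sqrt{d_k}$ whenever $\alpha'\ge\kappa/4$.
\end{theorem}

\begin{proof}[Outline of the proof]
Every matrix $\bP=\softmax(\bE)$ satisfies $\|\bPi\bP\|_\infty\le\|\bE\|_1$ and $\|\bPi\bP\|_1\le4\|\bE\|_1$. Inserting these estimates in \eqref{eq:factor} gives $\rho_\ell\le r_0C_2\rho_{\ell-1}$. The resulting bound is at most the $m=0$ term of \eqref{eq:mt}. Appendix \ref{app:proof} contains the complete proof.
\end{proof}

For $\kappa\le2$, the last assertion covers the values $\alpha'=0.5$ and $0.7$ of the main experiments in \cite{mt}.

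For the appendix version, write $\bR=\Res(\bX_{\ell-1})$ and
\begin{align}
\label{eq:Etilde}
\tilde{\bE}_{\ell,h}=\frac{(1-\alpha')\bR\bW^{QK}_{\ell,h}\bR^\top+\alpha'\bH_{\ell-1,h}}{\sqrt{d_k}} .
\end{align}
The proof in \cite{mt} assumes that, in every layer and head,
\begin{align}
\label{eq:small}
|\tilde E_{ij}-\tilde E_{ik}|\le1.256\quad\text{for all }i,j,k.
\end{align}
We make the same assumption in the next theorem only.

\begin{theorem}
\label{thm:second}
Under \eqref{eq:small}, every layer satisfies
\begin{align}
\label{eq:twoterm}
\rho_\ell\le r_0(1-\alpha')C_1\rho_{\ell-1}^3+r_0\alpha'C_2'\rho_{\ell-1}.
\end{align}
Let $r\ge2r_0=4\kappa H/\sqrt{d_k}$, $a=r(1-\alpha')C_1$ and $b=r\alpha'C_2'$. Then \eqref{eq:mt} holds with $C_2'$ in place of $C_2$, except possibly when $b<a\rho_0^2<1$. In that range it holds with the exponent $3^m(L-m)$ replaced by $L-m$.
\end{theorem}

This is also proved in Appendix \ref{app:proof}. For one head, \eqref{eq:twoterm} is the single-layer bound of \cite[Lemma D.1]{mt} with half the constant.

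\subsection{Necessity of the Corrections}

The examples in Appendix \ref{app:examples} establish the following facts.
\begin{itemize}
\item For $H=d_k=1$, inequality \eqref{eq:mt} can hold for all networks only if $r\ge1/(2\alpha')$. The printed statement therefore fails for every $\alpha'<1/16$, and our value $2/\alpha'$ is optimal up to a factor of $4$.
\item With $C_2'$ in place of $C_2$, inequality \eqref{eq:mt} fails for some network whatever $r>0$ and $0<\alpha'<1$ are fixed. Thus Theorem \ref{thm:second} needs an exceptional range.
\item For two heads, $r$ must grow linearly with $\kappa$.
\item Inequality \eqref{eq:twoterm} is false without \eqref{eq:small}.
\end{itemize}
The first three failures occur even when \eqref{eq:small} holds.\footnote{The proof in \cite{mt} also uses $\|\bm{A}\bm{B}\|_1\le\|\bm{A}\|_\infty\|\bm{B}\|_1$, which fails for $\bm{A}=\one$, $\bm{B}=(1)$ and $T\ge2$. Our column-sum estimate takes the place of that step.}

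\section{Conclusion}

The rank collapse bound for MHA follows from the factorization \eqref{eq:factor} and one lemma on centered softmax matrices. For the main theorem, the hidden state can be treated as an arbitrary matrix, and the recursion over layers is linear. The argument also shows how the numerical constant has to depend on the averaging coefficient and on the imbalance between heads.

\appendix

\section{Limitations}

We have not determined the best numerical constant. For one head and $1/16\le\alpha'<1/4$, we prove \eqref{eq:mt} with $2/\alpha'$ in place of $8$ and do not decide whether $8$ suffices. Like the theorem of \cite{mt}, our results are upper bounds for unmasked attention-only networks. They do not by themselves show that collapse is avoided.

\section{Preliminaries}

The operator norms $\|\bm{A}\|_1=\max_j\sum_i|A_{ij}|$ and $\|\bm{A}\|_\infty=\|\bm{A}^\top\|_1$ are subadditive and submultiplicative. We write $x_+=\max(x,0)$. If a real random variable $Y$ has mean zero, then
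\begin{align}
\label{eq:half}
\mathbb{E}|Y|=2\,\mathbb{E}Y_+=2\,\mathbb{E}(-Y)_+ .
\end{align}
We use $e^u\ge1+u$ for all $u$. For Theorem \ref{thm:second} we also use $(e^u-1)_+\le2u_+$ for $u\le1.256$, which follows from convexity and $e^{1.256}<3.512$.

\section{Proof of Theorems: Bound on the Residual}
\label{app:proof}

\subsection{Single Head}

Theorem \ref{thm:main} uses only case (i) of the following lemma.

\begin{lemma}
\label{lem:softmax}
Let $\bP=\softmax(\one\bm{z}^\top+\bE)$ with $\bE\in\mathbb{R}^{T\times T}$, and put $\lambda=\|\bE\|_1$. Suppose that either \textup{(i)} $\bm{z}=\bm{0}$, or \textup{(ii)} $|E_{ij}-E_{ik}|\le1.256$ for all $i,j,k$. Then
\begin{align}
\|\bPi\bP\|_\infty\le\lambda,
\qquad
\|\bPi\bP\|_1\le4\lambda .
\end{align}
\end{lemma}

\begin{proof}
\emph{Rows.} For $i\ne i'$ put $v_j=E_{ij}-E_{i'j}$, so that $|v_j|\le\lambda$. Move the scores linearly from row $i'$ to row $i$ in unit time. Their softmax $\bm{p}$ satisfies, by Cauchy--Schwarz,
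\begin{align}
\sum_j|\dot p_j|=\sum_jp_j\Big|v_j-\sum_kp_kv_k\Big|\le\sqrt{\operatorname{Var}_{\bm{p}}(v)}\le\lambda .
\end{align}
Any two rows of $\bP$ are therefore within $\ell_1$-distance $\lambda$. Each row of $\bPi\bP$ is an average of differences of rows of $\bP$, which gives the first bound.

\emph{Columns.} Put $\bm{q}=\softmax(\bm{z})$ and $u_{ij}=E_{ij}-\sum_kq_kE_{ik}$. Then $\sum_i|u_{ij}|\le2\lambda$ and $\sum_kq_ku_{ik}=0$. The latter implies $\sum_kq_ke^{u_{ik}}\ge1$, so
\begin{align}
\label{eq:jensen}
P_{ij}=\frac{q_je^{u_{ij}}}{\sum_kq_ke^{u_{ik}}}\le q_je^{u_{ij}} .
\end{align}
We claim that, for every column $j$,
\begin{align}
\label{eq:twosides}
\sum_i(P_{ij}-q_j)_+\le2\lambda,
\qquad
\sum_i(q_j-P_{ij})_+\le2\lambda .
\end{align}
The first inequality holds because \eqref{eq:jensen} gives $P_{ij}-q_j\le P_{ij}(1-e^{-u_{ij}})\le|u_{ij}|$. In case (i), the second holds because $|E_{ik}|\le\lambda$ gives $P_{ij}\ge e^{-2\lambda}/T\ge q_j-2\lambda/T$. In case (ii) we have $u_{ik}\le1.256$. Since $\bm{q}$ and row $i$ of $\bP$ both sum to one, \eqref{eq:jensen} and \eqref{eq:half} give
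\begin{align}
(q_j-P_{ij})_+\le\sum_k(P_{ik}-q_k)_+\le2\sum_kq_k(u_{ik})_+=\sum_kq_k|u_{ik}| ,
\end{align}
and summing over $i$ proves the claim.

Now let $\mu$ be the mean of column $j$ of $\bP$. By \eqref{eq:half},
\begin{align}
\sum_i|(\bPi\bP)_{ij}|=2\sum_i(P_{ij}-\mu)_+=2\sum_i(\mu-P_{ij})_+ .
\end{align}
This is at most $4\lambda$, by the first half of \eqref{eq:twosides} if $\mu\ge q_j$ and by the second half otherwise.
\end{proof}

\subsection{Single Layer with Multiple Heads}

\begin{lemma}
\label{lem:layer}
If each $\bP_{\ell,h}$ has the form required in Lemma \ref{lem:softmax}, with $\bE=\bE_h$, then
\begin{align}
\rho_\ell\le2\kappa\,\rho_{\ell-1}\sum_h\|\bE_h\|_1\|\bW_{\ell,h}\|_{1,\infty}.
\end{align}
\end{lemma}

\begin{proof}
Take the $1$-norm and the $\infty$-norm of \eqref{eq:factor}, apply Lemma \ref{lem:softmax}, and multiply:
\begin{align}
\rho_\ell^2\le4\rho_{\ell-1}^2\sum_{h,g}\|\bE_h\|_1\|\bE_g\|_1\|\bW_{\ell,h}\|_1\|\bW_{\ell,g}\|_\infty .
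\end{align}
Now use \eqref{eq:kappa} and take square roots.
\end{proof}

\subsection{Multiple Layers with Multiple Heads}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Lemma \ref{lem:layer} with $\bm{z}=\bm{0}$ and $\bE_h=\bH_{\ell,h}/\sqrt{d_k}$. This gives $\rho_\ell\le r_0C_2\rho_{\ell-1}$, and hence \eqref{eq:main}. If $r\alpha'\ge r_0$, the right side of \eqref{eq:main} is at most $(r\alpha'C_2)^L\rho_0$, which is the $m=0$ term of \eqref{eq:mt}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:second}]
The matrices $\bm{Q}$ and $\bm{K}$ differ from $\bR\bW_Q$ and $\bR\bW_K$ by matrices with identical rows. Therefore
\begin{align}
\bH_{\ell,h}/\sqrt{d_k}=\tilde{\bE}_{\ell,h}+\one\bm{z}^\top+\bm{c}\one^\top
\end{align}
for some vectors $\bm{z},\bm{c}$. Softmax ignores the last term, so Lemma \ref{lem:layer} applies in case (ii) with $\bE_h=\tilde{\bE}_{\ell,h}$. Since $\|\bR\bW^{QK}_{\ell,h}\bR^\top\|_1\le\|\bW^{QK}_{\ell,h}\|_1\rho_{\ell-1}^2$, it yields \eqref{eq:twoterm}.

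As $r\ge2r_0$, induction gives $\rho_\ell\le y_\ell$, where $y_0=\rho_0$ and $y_\ell=\max(ay_{\ell-1}^3,\,by_{\ell-1})$. Call step $\ell$ cubic if $ay_{\ell-1}^2>b$ and linear otherwise, and let $m$ be the number of cubic steps among the first $L$.

If $b\ge1$, the sequence is nondecreasing, so the cubic steps come last. Then
\begin{align}
y_L=a^{\frac{3^m-1}{2}}\big(b^{L-m}\rho_0\big)^{3^m},
\end{align}
which is the $m$-th term of \eqref{eq:mt} with $C_2'$ in place of $C_2$. If $b<1$, a linear step does not increase $y$, so the linear steps come last. Then
\begin{align}
y_L=a^{\frac{3^m-1}{2}}\,b^{L-m}\rho_0^{3^m}.
\end{align}
In this case $a\rho_0^2\le b$ forces $m=0$, and $a\rho_0^2\ge1$ forces $m=L$. For these two values of $m$ the two expressions coincide, so the exponent changes only when $b<a\rho_0^2<1$.
\end{proof}

\section{Check of Theorems on Explicit Networks}
\label{app:examples}

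The proofs above do not depend on this section. We fix $0<\alpha'<1$ and take the initial states and all unmentioned biases to be zero. For two tokens we use $\bm{v}=(1,-1)^\top$, which satisfies $\softmax(s\bm{v}\bm{v}^\top)\bm{v}=\tanh(s)\bm{v}$.

\subsection{Dependence on $\alpha'$}

Take $T=L=2$ and $d=d_k=H=1$. Let $\bW_Q=\bW_K=1$, $\bW_{\ell,1}=w_\ell>0$ and $\bX=\varepsilon\bm{v}$ with $\varepsilon>0$. Then $\bX_\ell=x_\ell\bm{v}$ and $\bH_{\ell,1}=s_\ell\bm{v}\bm{v}^\top$, where $x_0=\varepsilon$, $s_0=0$ and
\begin{align}
s_\ell=\alpha's_{\ell-1}+(1-\alpha')x_{\ell-1}^2,
\qquad
x_\ell=w_\ell x_{\ell-1}\tanh s_\ell .
\end{align}
As $\varepsilon\to0$, we have $s_1=(1-\alpha')\varepsilon^2$ and $s_2=\alpha's_1+O(\varepsilon^6)$. Hence
\begin{align}
\rho_2\sim\alpha'w_1w_2s_1^2\rho_0,
\qquad
C_2\sim2s_1\max(w_1,\alpha'w_2),
\qquad
C_2'=2w_2s_1 .
\end{align}
So $\rho_2$ has order $\varepsilon^5$. With either $C_2$ or $C_2'$, the terms $m=1,2$ of \eqref{eq:mt} are $O(\varepsilon^9)$, and only the term $m=0$ can bound $\rho_2$.

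For $w_1=\alpha'w_2$ we get $\rho_2\sim(C_2/2)^2\rho_0$, so \eqref{eq:mt} requires $r\alpha'\ge1/2$. With $r=8$ it fails for every $\alpha'<1/16$.

With $C_2'$, the $m=0$ term is $(2r\alpha'w_2s_1)^2\rho_0$. That version fails for small $\varepsilon$ whenever $w_1>4r^2\alpha'w_2$.

Both choices constrain only $w_1/w_2$. By taking the $w_\ell$ and then $\varepsilon$ small, we can also satisfy \eqref{eq:small} and make $rC_1$, $rC_2$, $rC_2'$ and $\rho_0$ less than one, as assumed in the discussion following \cite[Theorem 5.2]{mt}.

\subsection{Dependence on $\kappa$}

Take $T=H=2$, $L=d_k=1$ and $\bX=\varepsilon\bm{v}\bm{e}_1^\top$, where $\bm{e}_1$ is the first basis vector of $\mathbb{R}^d$. Give both heads $\bW_Q=\bW_K=\bm{e}_1$, and let
\begin{align}
\bW_{1,1}=\bm{e}_1\bm{e}_1^\top,
\qquad
\bW_{1,2}=d^{-1/2}\bm{e}_1\one_d^\top .
\end{align}
Both matrices have composite norm $1$, and $\kappa=d^{1/4}$. With $s=(1-\alpha')\varepsilon^2$, we have $C_1=1$, $C_2=2s$, $C_2'=0$ and $\rho_0^2=2\varepsilon^2$. The right side of \eqref{eq:mt} is thus $2rs\rho_0$ in either version. On the other hand,
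\begin{align}
\bX_1=\varepsilon\tanh(s)\,\bm{v}\big(\bm{e}_1+d^{-1/2}\one_d\big)^\top,
\qquad
\rho_1\ge\kappa\tanh(s)\rho_0 .
\end{align}
Letting $\varepsilon\to0$ shows that $r\ge\kappa/2$ is necessary. The printed value $r=16$ fails for $d>2^{20}$.

\subsection{Large Scores}

Take $H=L=1$, $T=d=d_k=2n\ge6$ and $\bX=\bW_K=\bW_{1,1}=\bm{I}$. Let $\bm{D}$ be diagonal with $n$ zeros followed by $n$ ones. Put $\tau=2\log T$, $c=\tau\sqrt{d_k}/(1-\alpha')$, $\bW_Q=2c\bm{D}$ and $\bm{b}_Q=c\bm{e}_1$. Then
\begin{align}
\bX_1=\softmax\big(2\tau\bm{D}+\tau\one\bm{e}_1^\top\big).
\end{align}
In each row, one score exceeds all others by at least $\tau$ and so receives weight at least $1-1/T$. It lies in the first column for the first $n$ rows, and on the diagonal for the others. Every entry in the first column of $\bPi\bX_1$ therefore has absolute value at least $1/2-3/(2T)\ge1/4$, and $\rho_1\ge\sqrt{T}/4$.

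However, $\rho_0\le2$, $C_1=2c$ and $C_2'=0$, so the right side of \eqref{eq:twoterm} is at most $64\log T$. For large $T$, inequality \eqref{eq:twoterm} fails once assumption \eqref{eq:small} is dropped.

\end{document}
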